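# Stochastic Differential Games with Overlapping Information and Exponential Preferences: Infinite-Dimensional Equilibria in the Nondegenerate Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player linear differential games with constant coefficients, additive noise and exponential-of-quadratic criteria. Each player observes a private and a common Brownian motion. When the players share a criterion that is not identically infinite, the Stackelberg equilibrium is unique and affine. Under nested information, each strategy is generated by a finite-dimensional linear filter. Under non-nested information, we prove that no finite-dimensional Lipschitz equation generates either strategy. This assumes that the control, private-noise and running state-weight matrices are invertible, and that the risk parameter avoids a discrete set, which is empty for a scalar state. Under the same hypotheses, the least dimension of an $\varepsilon$-optimal pair of linear filters has exact order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Infinite dimensionality also holds for almost every common-criterion system with non-nested information, in any dimensions. Under the invertibility assumption, it holds for every affine Nash equilibrium of the game in which each player pays only for his own control.

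**Keywords:** Stackelberg differential game, overlapping information, risk-sensitive control, finite-dimensional realization, principal-agent problem.

## 1 Introduction

Transposes are marked by $\top$ and adjoints by $*$. We write $\|\cdot\|$ for an $L^2$ norm or an operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $H^j$ for the $L^2$-Sobolev spaces. A kernel is identified with its integral operator, and
$$a_m(Y)=\inf\{\|Y-Y'\|_2:\operatorname{rank}Y'\le m\}.$$
We put $\triangle=\{(t,s):0\le s\le t\le T\}$. The positive constants $c,C$ depend on the data and may change from line to line.

### 1.1 Motivation

*Example 1.1* (Principal and agent with exponential preferences). The deviation of a firm's assets from their target follows
$$dy=(ry+Be-s)\,dt+\sigma_1dW_1+\sigma_2dW_2+\sigma_3dW_3 .$$
The agent observes $(W_1,W_3)$ and adjusts his effort $e$. The principal observes $(W_2,W_3)$ and adjusts his withdrawals $s$. The total loss is
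$$\mathcal C=\tfrac12\int_0^T(y^2+e^2+s^2)\,dt+\tfrac12y(T)^2 .$$
The two parties have constant absolute risk aversions $\gamma_1,\gamma_2$. They split the loss in the efficient proportions $\theta/\gamma_i$, where $1/\theta=1/\gamma_1+1/\gamma_2$ (Wilson [18]). Each then wants to minimize $\mathbb Ee^{\theta\mathcal C}$. The principal commits to a strategy first.

Shi, Wang and Xiong [13] studied this information pattern in a model adapted from Williams [17]. As they point out, they replaced his exponential preferences by quadratic ones. Subject to the solvability of a Riccati system, they expressed the equilibrium through three conditional means of a finite-dimensional state.

For a single controller, exponential preferences only modify the Riccati equations and the filter. One would therefore expect a state estimate feedback in Example 1.1 too. We show that none exists, even if the state is enlarged and nonlinear Lipschitz filters are allowed.

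### 1.2 Problem formulation

Let $W=(W_1,W_2,W_3)$ be a standard Brownian motion with augmented filtration $\mathcal F_t$. The block $W_j$, called *channel $j$*, has dimension $d_j\ge0$. Player $i=1,2$ has the filtration $\mathcal G^i_t$ generated by $(W_i,W_3)$. The information is *nested* if $d_1d_2=0$.

Let $\mathcal U_i$ be the space of square integrable, $\mathcal G^i_t$-progressive processes in $\mathbb R^{n_i}$. The state in $\mathbb R^n$ solves
$$dx=(Ax+B_1u_1+B_2u_2)\,dt+\sigma\,dW,\qquad x(0)=x_0,\qquad \sigma=(\sigma_1,\sigma_2,\sigma_3).$$
Player $i$ minimizes $J_i=\theta_i^{-1}\log\mathbb Ee^{\theta_i\mathcal C_i}$, where $\theta_i>0$ and
$$\mathcal C_i=\frac12\int_0^T\Big(\langle Q_ix,x\rangle+\sum_{j=1}^2\langle N_{ij}u_j,u_j\rangle\Big)dt+\frac12\langle G_ix(T),x(T)\rangle .$$
All matrices are constant, the weights are symmetric and nonnegative, and $N_{ii}>0$. We consider two cost structures.

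- **(S)** Separate efforts, as in [13]: $N_{12}=0$ and $N_{21}=0$.
- **(C)** A common criterion, as in Example 1.1: both players have the same data $Q,N_1,N_2,G,\theta$, so $J_1=J_2=J$.

Player 1 is the follower and player 2 is the leader. Equilibria are required to have finite costs. Under (C) the leader minimizes $\inf_{u_1}J(u_1,u_2)$, so the Stackelberg equilibria are exactly the joint minimizers of $J$.

A strategy is *affine* if
$$u_i(t)=\bar u_i(t)+\int_0^tk_i(t,s)\,dW(s)$$
with deterministic, square integrable $\bar u_i$ and $k_i$. Here $k_i=(k_{i1},k_{i2},k_{i3})$ and $k_{12}=0$, $k_{21}=0$. We denote the corresponding operators by $K_i,K_{ij}$, and stack $k_1,k_2$ into a kernel $k$ with operator $K$. Let $K_i^\tau$ be the restriction of $k_i$ to $(\tau,T)\times(0,\tau)$. Its rank is the *memory* of $u_i$ at time $\tau$.

A *realization of dimension $m$* is a representation
$$u_i(t)=h(t,\xi(t)),\qquad d\xi=\alpha(t,\xi)\,dt+b(t,\xi)\,dW,\qquad \xi(0)=\xi_0\in\mathbb R^m .$$
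The coefficients are measurable, Lipschitz in $\xi$ uniformly in $t$, and square integrable in $t$ at $\xi=0$. The realization is a *linear filter* if $h,\alpha$ are affine in $\xi$, and $b=b(t)$ vanishes on the unobserved channel.

Our nondegeneracy assumption is the following.

**(A1)** $B_1,B_2,\sigma_1,\sigma_2$ are invertible $n\times n$ matrices, and $Q_1,Q_2>0$.

### 1.3 Literature review and the contribution of this paper

For quadratic criteria, Yong [19] developed the Riccati approach to stochastic Stackelberg games. Chang and Xiao [5] treated Nash games whose players observe different Brownian motions, and [13] treated the Stackelberg game with overlapping information. Shah and Parrilo [12] showed that quadratic state-feedback problems over arbitrary partial orders have finite-dimensional solutions.

For exponential criteria, the single-controller problem was solved by Jacobson [6], Whittle [15], and Bensoussan and van Schuppen [4]. Krainak, Speyer and Marcus [7] extended Radner's theorem [10] on affine solutions of static teams to these criteria. Lessard [8] found a finite-dimensional solution of the closely related minimum-entropy problem for two nested controllers. Scherer [11] solved the nested $H_\infty$ problem and pointed to general partial orders as a further goal.

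The closest negative result that we know is due to Megretski [9]. He constructed particular structured model matching problems whose $H_\infty$ optimum is not rational. Our result concerns a different criterion, covers every system in a class, and applies at arbitrarily small risk aversion.

An infinite regress of estimates is also familiar when actions affect the other player's observations; see Whittle and Rudge [16], Townsend [14] and Babichenko [2]. Here the observations are exogenous, and the regress comes from risk aversion.

The contributions are as follows.

(i) Under (S) and (A1), a best response to an affine strategy raises a private memory index by exactly $n$ at times near $T$. Hence no affine Nash equilibrium has a finite-dimensional realization (Theorem 2.1, Corollary 2.1).

(ii) Under (C), and below the risk level at which all costs become infinite, the Stackelberg equilibrium is unique and affine. Under (A1), neither strategy has a finite-dimensional realization, except possibly for a discrete set of $\theta$. This set is empty if $n=1$ or $G\sigma_3=0$ (Theorem 2.2). Without (A1), the conclusion holds for almost all data when the information is not nested (Theorem 2.3).

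(iii) Under (C) and nested information, each equilibrium strategy is generated by a linear filter of dimension at most $2n$ (Theorem 3.1). This is a finite-horizon counterpart of [8].

(iv) Under the hypotheses of Theorem 2.2, the least excess cost of affine strategies with realizations of dimension $m$ lies between $e^{-Cm\log m}$ and $e^{-cm\log m}$ for large $m$ (Theorem 4.1).

Section 2 treats the follower and then the leader. Section 3 deals with nested information, Section 4 with approximation, and Section 5 with Example 1.1. Section 6 lists what remains open.

## 2 Main results

We begin with two lemmas.

**Lemma 2.1.** *An affine strategy with a realization of dimension $m$ has memory at most $m$ at every time.*

*Proof.* Otherwise there are $\varphi_0,\dots,\varphi_m\in L^2(\tau,T)$ such that the variables $\mathbb E[\int_\tau^T\langle\varphi_l,u_i\rangle dt\mid\mathcal F_\tau]$ form a nondegenerate Gaussian vector in $\mathbb R^{m+1}$. By the Markov property and the standard stability estimate, this vector is a Lipschitz function of $\xi(\tau)$. But a Lipschitz image of $\mathbb R^m$ is Lebesgue null in $\mathbb R^{m+1}$. $\Box$

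We work with one criterion at a time and write its data as $Q,N_1,N_2,G,\theta$. The *output* of a triple $(x,u_1,u_2)$ is
$$z=(z_0,z_1,z_2,z_T)=\big(Q^{1/2}x,\ N_1^{1/2}u_1,\ N_2^{1/2}u_2,\ G^{1/2}x(T)\big).$$
It belongs to $\mathbb H=L^2(0,T;\mathbb R^{n+n_1+n_2})\times\mathbb R^n$, and $\mathcal C=\|z\|^2/2$.

For deterministic $w,u_1,u_2$, let $S_0w+U_1u_1+U_2u_2$ be the output of
$$\dot x=Ax+B_1u_1+B_2u_2+\sigma w,\qquad x(0)=0,$$
and put $U=(U_1,U_2)$. For every $z\in\mathbb H$,
$$\begin{gathered}S_0^*z=\sigma^\top p_z,\qquad U_i^*z=N_i^{1/2}z_i+B_i^\top p_z,\\ p_z(t)=e^{A^\top(T-t)}G^{1/2}z_T+\int_t^Te^{A^\top(r-t)}Q^{1/2}z_0(r)\,dr .\end{gathered}\tag{2.1}$$

An affine pair has the Gaussian output $\bar z+S\dot W$, where $S=S_0+UK$ is Hilbert–Schmidt. Diagonalizing $S^*S$ shows that its cost is finite exactly when $\theta\|S\|^2<1$. In that case put
$$\Sigma=(I-\theta S^*S)^{-1},\qquad M=(I-\theta SS^*)^{-1},$$
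so that $MS=S\Sigma$. The same computation gives
$$J=f(K)+\tfrac12\langle M\bar z,\bar z\rangle,\qquad f(K)=-\frac1{2\theta}\log\det(I-\theta S^*S)=\sum_{j\ge1}\frac{\theta^{j-1}}{2j}\operatorname{tr}\big((S^*S)^j\big).\tag{2.2}$$
Under the probability $\mathbb Q\propto e^{\theta\mathcal C}\mathbb P$, the noise $\dot W$ is Gaussian with covariance $\Sigma$, and $z$ has mean $M\bar z$.

Let $[\,\cdot\,]_i$ restrict a kernel to $\triangle$ and to the channels $i,3$. The next lemma adapts the argument of [7].

**Lemma 2.2.** *Let $\mathcal P\subset\{1,2\}$ be the set of optimizing players, with $N_i\ge\nu I>0$ for $i\in\mathcal P$. Any remaining player uses a fixed affine strategy. Put $\theta^*=1/\inf\|S\|^2\in(0,\infty]$, where the infimum is over $(K_i)_{i\in\mathcal P}$.*

*(a) Suppose that an affine pair $u$ has finite cost and satisfies*
$$U_i^*M\bar z=0,\qquad [U_i^*MS]_i=0,\qquad i\in\mathcal P.\tag{2.3}$$
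*Then it is the unique minimizer over $\prod_{i\in\mathcal P}\mathcal U_i$. Every affine competitor $u'$ satisfies*
$$J(u')-J(u)\ge\tfrac\nu2\|K'-K\|_2^2.\tag{2.4}$$

*(b) Such a pair exists if $\theta<\theta^*$. If $\theta\ge\theta^*$, every admissible choice has infinite cost.*

*Proof.* (a) By (2.3), for almost every $t$ the variable $(U_i^*z)(t)$ is centered and independent of $\mathcal G^i_t$ under $\mathbb Q$.

Let $u+v$ be a competitor with finite cost. Then $\|v\|$ has all moments under $\mathbb P$. It has all moments under $\mathbb Q$ too, since $e^{\theta\mathcal C}\in L^q$ for some $q>1$. Thus $\mathbb E^{\mathbb Q}\langle U^*z,v\rangle=0$, and Jensen's inequality gives
$$J(u+v)-J(u)=\theta^{-1}\log\mathbb E^{\mathbb Q}e^{\theta\langle U^*z,v\rangle+\theta\|Uv\|^2/2}\ge\tfrac\nu2\mathbb E^{\mathbb Q}\|v\|^2 .$$
This proves optimality and uniqueness. It also gives (2.4), because $\Sigma\ge I$.

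(b) Each term of the series in (2.2) is convex and continuous, and the first is strongly convex. So $f$ is lower semicontinuous and strongly convex, with open domain $\{\theta\|S\|^2<1\}$. If $\theta<\theta^*$, it has a minimizer, where its gradient $([U_i^*MS]_i)_{i\in\mathcal P}$ vanishes. Minimizing $\langle M\bar z,\bar z\rangle$ over the means then gives the rest of (2.3).

Suppose that some choice has cost $J_0<\infty$ at a level $\theta\ge\theta^*$. The criterion is nondecreasing in $\theta$, so the optimum at each level $\vartheta<\theta^*$ has $f\le J_0$. For that optimum,
$$1-\vartheta/\theta^*\ge1-\vartheta\|S\|^2\ge\det(I-\vartheta S^*S)\ge e^{-2\theta^*J_0}.$$
This fails as $\vartheta\uparrow\theta^*$. $\Box$

### 2.1 Problem of the follower

Assume (A1). Let the leader announce an affine strategy against which the follower can achieve a finite cost. By Lemma 2.2, the best response is unique and affine, and it satisfies (2.3) for $i=1$. We use the follower's criterion throughout this subsection.

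Fix $\tau\in(0,T)$ and split functions into their past and future parts. The component $z_T$ belongs to the future. Let $S_+,U_{i+},K_{i+}$ be the future-to-future blocks, and put
$$M_+=(I-\theta S_+S_+^*)^{-1},\qquad O=U_{1+}^*M_+ .$$
For $j=1,2$ and an input $w_j$ supported in the past of channel $j$, write $Sw_j=(P_jw_j,Z_jw_j)$ for the past and future outputs. Let $Y_jw_j$ be the resulting state path on $[\tau,T]$. The *private memory index* of player $j$ is
$$\rho_j(\tau)=\operatorname{rank}Y_j .$$
The future path is a bounded linear function of $x(\tau)$ and the future control. Hence
$$\rho_j(\tau)\le n+\operatorname{rank}K_j^\tau,\qquad a_{m+n}(Y_j)\le Ca_m(K_j^\tau).\tag{2.5}$$

A *plan* is a triple $(y,v_1,v_2)$ on $[\tau,T]$ with $\dot y=Ay+B_1v_1+B_2v_2$. The vector $Z_jw_j$ is the output of a plan in which $y=Y_jw_j$ and only player $j$ acts. By (A1), $\ker Z_j=\ker Y_j$.

**Step 1. An identity between the two players' plans.** We complete the follower's observations by the least favorable noise, as in Whittle's certainty equivalence principle [15].

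Given a past input $w_1$, set the past of channel 3 equal to zero. Choose the past $w_2$ of channel 2 and the entire future $w_+$ so that the corresponding components of $\Sigma^{-1}w$ vanish. This is possible because every compression of $\Sigma^{-1}$ is positive and boundedly invertible. With $z=Sw$, these conditions read
$$w_+=\theta S_+^*z_+,\qquad w_2=\theta P_2^*(P_1w_1+P_2w_2)+\theta Z_2^*z_+ .$$
Therefore
$$z_+=M_+(Z_1w_1+Z_2w_2),\qquad w_2=\theta\Lambda^{-1}(P_2^*P_1+Z_2^*M_+Z_1)w_1.$$
Here $\Lambda=I-\theta P_2^*P_2-\theta Z_2^*M_+Z_2$ is a Schur complement of the compression, so it is boundedly invertible.

The function $\Sigma^{-1}w$ is supported in the past of channels 1 and 3. By (2.3), $U_1^*z=U_1^*MS(\Sigma^{-1}w)$ vanishes after $\tau$. That is,
$$O(Z_1w_1+Z_2w_2)=0.\tag{2.6}$$

On $L^2(0,\tau;\mathbb R^n)$ define
$$(\mathcal I\varphi)(t)=\int_0^te^{A(t-s)}\varphi(s)\,ds,\qquad \mathcal N=\mathcal I^*Q\,\mathcal I,\qquad F_j=\sigma_j+B_jK_{jj}.$$
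Each $F_j$ is invertible, since a Hilbert–Schmidt Volterra operator is quasinilpotent. The outputs $P_1w_1$ and $P_2w_2$ interact only through their state components, so $P_1^*P_2=F_1^*\mathcal NF_2$. Substituting for $w_2$ in (2.6) and taking adjoints, we obtain
$$Z_1^*\widetilde O^*=-\theta F_1^*\mathcal NF_2\Lambda^{-1}(OZ_2)^*,\qquad \widetilde O=O(I+\theta Z_2\Lambda^{-1}Z_2^*M_+).\tag{2.7}$$

**Step 2. Counting dimensions.** Suppose $\rho_1<\infty$. If $Z_1w_1=0$, then the state generated by $w_1$ vanishes at $\tau$. Hence $\operatorname{ran}Z_1^*$ contains $F_1^*\mathcal X$, where
$$\mathcal X=\{s\mapsto e^{A^\top(\tau-s)}\eta:\eta\in\mathbb R^n\}.$$
The operator $\mathcal N$ is injective. So by (2.7), $\operatorname{ran}Z_1^*$ also contains a subspace of $F_1^*\operatorname{ran}\mathcal N$ of dimension $\operatorname{rank}(OZ_2)$.

Functions in $\operatorname{ran}\mathcal N$ are continuous and vanish at $\tau$. Thus $\mathcal X\cap\operatorname{ran}\mathcal N=\{0\}$, and the two dimensions add. This proves the first inequality in
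$$n+\operatorname{rank}(OZ_2)\le\rho_1\le n+\rho_2,\tag{2.8}$$
which is trivial when $\rho_1=\infty$.

For the second inequality, restrict $w_1$ so that the state it generates vanishes at $\tau$ and $Z_2w_2=0$. This subspace has codimension at most $n+\rho_2$. On it, $Z_1w_1=U_{1+}v_1$ for some $v_1$, and (2.6) gives $U_{1+}^*M_+U_{1+}v_1=0$. Hence $Z_1w_1=0$.

**Step 3. The follower reacts to every plan of the leader.** Let $\zeta$ be the output of a plan $(y,v_1,v_2)$. Put $z=M_+\zeta$ and $w=\theta S_+^*z$. Then $z=\zeta+S_+w$ is the output of a triple $(x,u_1,u_2)$ on $[\tau,T]$. With $p=p_z$, formula (2.1) gives
$$\begin{aligned}&u_i=v_i+K_{i+}w,\qquad \dot x=Ax+B_1u_1+B_2u_2+\sigma w,\qquad x(\tau)=y(\tau),\\ &-\dot p=A^\top p+Qx,\qquad r_i:=N_iu_i+B_i^\top p,\\ &w=\theta(\sigma^\top p+K_{1+}^*r_1+K_{2+}^*r_2),\qquad O\zeta=r_1 .\end{aligned}\tag{2.9}$$

Now assume (S), so that $N_2=0$ in the follower's criterion. If $v_1=0$ and $O\zeta=0$, then
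$$w=\theta(\sigma^\top+K_{2+}^*B_2^\top)p,\qquad B_1^\top p=-N_1K_{1+}w .$$
Since $\|K_{1+}\|_2\to0$ as $\tau\uparrow T$, this forces $p=0$ for $\tau$ near $T$. Then $w=0$ and $y=x=0$. Consequently $\operatorname{rank}(OZ_2)=\rho_2$.

The three steps prove the following theorem.

**Theorem 2.1.** *Assume (S) and (A1). Let $u_2$ be affine, and suppose that the follower can achieve a finite cost. His best response is unique and affine, and*
$$\rho_1(\tau)=\rho_2(\tau)+n$$
*for all $\tau$ sufficiently close to $T$. Infinite values are allowed.*

**Corollary 2.1.** *Under (S) and (A1), neither strategy in an affine Nash equilibrium has a finite-dimensional realization. An affine Nash equilibrium exists when $T$ is sufficiently small.*

*Proof.* Theorem 2.1 applies to both players. It gives $\rho_1=\rho_2+n$ and $\rho_2=\rho_1+n$ near $T$, so both indices are infinite. The first assertion follows from (2.5) and Lemma 2.1.

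For existence, write player $i$'s kernel equation in (2.3) as $N_{ii}K_i+\mathcal R_i(K)=0$. Both $\|S_0\|_2$ and the norm of $z\mapsto p_z\in L^2$ are at most $C\sqrt T$, and $MS-S=\theta SS^*S\Sigma$. So on the ball $\|K\|_2\le\sqrt T$, the map $\mathcal R_i$ has size at most $CT$ and Lipschitz constant at most $C\sqrt T$. The contraction principle gives a solution for small $T$.

The equations for the means are linear, with an operator within $C\sqrt T$ of $\operatorname{diag}(N_{11},N_{22})$. They too are solvable. Lemma 2.2(a) now applies to each player. $\Box$

### 2.2 Problem of the leader

From now on we assume (C). Let $\theta^*$ be given by Lemma 2.2 with $\mathcal P=\{1,2\}$, and let $0<\theta<\theta^*$. The Stackelberg equilibrium $u^*$ is then unique and affine. We write $k$ for its kernel and $N=\operatorname{diag}(N_1,N_2)$.

The function $f$ is real analytic in $K$ and the data, and its Hessian in $K$ is at least $\nu I$. By the implicit function theorem, $K$ depends analytically on the data in the Hilbert–Schmidt norm.

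We also need analyticity in time. We obtain it by turning time variables into parameters, in the spirit of Angenent [1]. Assumption (A1) is not needed here.

**Lemma 2.3.** *The kernel $k$ extends to a real analytic function on a neighborhood of $\triangle$.*

*Proof. Continuity.* Let $S(s)=S_0(s)+Uk(\cdot,s)$ be the output caused by unit impulses at time $s$. Fix a column. Let $\Pi_s$ project onto the controls that are supported in $[s,T]$ and belong to players observing this column. For almost every $s$, (2.3) reads, in this column,
$$\Pi_sU^*MU\,\Pi_s\,k(\cdot,s)=-\Pi_sU^*MS_0(s).$$
Here $U^*MU\ge\nu I$, the family $\Pi_s$ is strongly continuous, and $S_0(s)$ is continuous. So $S(s)$ has a version that is continuous in $\mathbb H$.

It follows that $R(r,s)=S(r)^*MS(s)$ and $p(t,s)=p_{MS(s)}(t)$ are jointly continuous. Since $\Sigma=I+\theta R$, equation (2.3) also reads
$$\Big[N_ik_i(t,s)+\theta N_i\int_0^tk_i(t,r)R(r,s)\,dr+B_i^\top p(t,s)\Big]_i=0.\tag{2.10}$$
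For fixed $t$, this is an equation for the row $k_i(t,\cdot)$ whose operator is a compression of $\Sigma\ge I$. As before, the row is $L^2$-continuous in $t$. Then (2.10) shows that $k$ has a continuous version on $\triangle$.

*Interval lengths as parameters.* For $\ell\in\mathbb R^3$, let $\mu_\ell$ be the signed measure on $[0,3]$ with density $\ell_j$ on $(j-1,j)$. Put $\psi_\ell(t)=\mu_\ell[0,t]$. Let $\mathbb K$ be the Banach space of continuous kernels on $\{0\le s\le t\le3\}$ whose blocks $12$ and $21$ vanish.

For $\phi\in\mathbb K$, form the kernels $g=U^*S$ and $H=S^*S$ by their usual integral formulas with $\phi$ in place of $k$. In these formulas, integrate against $\mu_\ell$ and replace $e^{A(t-s)}$ by $e^{A(\psi_\ell(t)-\psi_\ell(s))}$. The kernel $H$ is continuous, and $g$ is the sum of $N\phi\,1_{s\le t}$ and a continuous kernel.

Let $\Psi(\phi,\ell)\in\mathbb K$ be the restriction of $g(I-\theta H)^{-1}$ to the admissible entries. The map $\Psi$ is analytic wherever $I-\theta H$ is invertible on the continuous functions.

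Suppose $\ell_j\ge0$ and $\sum\ell_j=T$, and set $k^\ell(t,s)=k(\psi_\ell(t),\psi_\ell(s))$. The map $\psi_\ell$ identifies $L^2(\mu_\ell)$ with $L^2(0,T)$. At $(k^\ell,\ell)$, the Fredholm alternative therefore gives the required invertibility, and a change of variables gives $\Psi(k^\ell,\ell)=0$.

*The linearization is invertible.* The derivative of $\Psi$ in $\phi$ at such a point is
$$\mathcal L\kappa=\big[(U^*U+\theta g\Sigma g^*)\kappa\Sigma+\theta g\Sigma\kappa^*g\Sigma\big]=\big[N\kappa+\gamma\kappa+\theta N\kappa R+\mathcal K\kappa\big],$$
where the brackets retain the admissible entries. The operators $\gamma=U^*U-N+\theta g\Sigma g^*$ and $R$ are nonnegative and have bounded kernels. The remainder $\mathcal K$ integrates both variables of $\kappa$ against bounded kernels, so $\|\mathcal K\kappa\|_\infty\le C\|\kappa\|_2$. All $L^2$ norms here refer to $\mu_\ell$.

Put $h=(1-\lambda)N\kappa+\lambda\mathcal L\kappa$ with $0\le\lambda\le1$. We obtain four estimates in succession, uniformly in $\lambda$.

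1. Strong convexity of $f$ gives $\|\kappa\|_2\le C\|h\|_\infty$.
2. Fix $s$ and pair the equation with $\kappa(\cdot,s)$. Since $\gamma\ge0$ and $\|(\kappa R)(\cdot,s)\|\le C\|\kappa\|_2$, we get $\sup_s\|\kappa(\cdot,s)\|\le C\|h\|_\infty$. This bounds $\gamma\kappa$ pointwise.
3. Fix $t$, multiply by $N^{-1}$ and pair with $\kappa(t,\cdot)$. Since $R\ge0$, we get $\sup_t\|\kappa(t,\cdot)\|\le C\|h\|_\infty$. This bounds $\kappa R$ pointwise.
4. The equation itself now gives $\|\kappa\|_\infty\le C\|h\|_\infty$.

By the method of continuity, $\mathcal L$ is invertible on $\mathbb K$.

*Conclusion.* The implicit function theorem gives a locally unique solution of $\Psi=0$ that is analytic on a full neighborhood of $\ell$, even if some $\ell_j$ vanish. For admissible lengths it coincides with $k^\ell$, because $k$ is uniformly continuous. Finally,
$$k(t,s)=k^{(s,\,t-s,\,T-t)}(2,1).$$
So $k$ extends analytically to a disc around each point of $\triangle$. If two such discs meet, their intersection contains an open part of $\triangle$, and the extensions agree. $\Box$

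An analytic kernel has the same rank on a rectangle as on any open subrectangle, since the minors of its values are analytic in the nodes. The memory of $u_i^*$ is therefore independent of $\tau$.

Under (C), Step 3 needs a new argument, because the two controls also interact through their responses to $W_3$. We first compute these responses at the terminal time.

Let $\chi$ be the map $w\mapsto x(T)$. Let $\hat\chi_i$ be the unique kernel supported on channels $i,3$ such that $(\chi-\hat\chi_i)\Sigma$ vanishes on those channels. Put
$$D_i=(\chi-\hat\chi_i)\Sigma\chi^*=(\chi-\hat\chi_i)\Sigma(\chi-\hat\chi_i)^*\ge0,\qquad \Phi_i=G+\theta GD_iG .$$
At $t=T$, (2.10) gives $N_ik_i(T,\cdot)=-B_i^\top G\hat\chi_i$. Moreover,
$$R(\cdot,T)=\Sigma\chi^*G\sigma,\qquad p(T,T)=G\big(\sigma+\theta\chi R(\cdot,T)\big).$$
Evaluating (2.10) at $(T,T)$ gives $N_ik_{i3}(T,T)=-B_i^\top\Phi_i\sigma_3$. Hence
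$$\Xi:=B_1^\top QB_2+\theta N_1k_1(T,T)k_2(T,T)^\top N_2=B_1^\top\big(Q+\theta\Phi_1\sigma_3\sigma_3^\top\Phi_2\big)B_2 .\tag{2.11}$$

Under (A1), define
$$\Theta=\{\theta\in(0,\theta^*):\det\Xi=0\}.$$
By (2.11), this set is empty if $n=1$ or $G\sigma_3=0$. In general $\det\Xi$ is analytic in $\theta$. As $\theta\downarrow0$, the bound $\|S\|_2^2\le2f(0)$ keeps $D_i$ bounded, so $\det\Xi\to\det(B_1^\top QB_2)\ne0$. Thus $\Theta$ has no accumulation point in $[0,\theta^*)$.

**Lemma 2.4.** *Assume (A1) and $\theta\notin\Theta$. For $\tau$ sufficiently close to $T$, the output $\zeta$ of any plan $(y,v_1,v_2)$ with $v_1\in H^2$ satisfies*
$$\|O\zeta\|_{H^2}\le C\big(\|v_1\|_{H^2}+\|\zeta\|\big).\tag{2.12}$$
*If $v_1=0$, then also*
$$\|y\|\le C\|O\zeta\|_{H^2}.\tag{2.13}$$
*The same holds with the players exchanged.*

*Proof.* Put $\epsilon=T-\tau$. We have
$$(K_{i+}w)'(t)=k_i(t,t)w(t)+\int_\tau^t\partial_tk_i(t,s)w(s)\,ds,$$
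$$(K_{i+}^*v)'(s)=-k_i(s,s)^\top v(s)+\int_s^T\partial_sk_i(t,s)^\top v(t)\,dt .$$
So both operators map $H^j$ into $H^{j+1}$ for $j=0,1$, with bounds uniform in $\tau$. Their norms on $L^2$ are at most $C\epsilon$.

Consider the system (2.9). Since $\|z\|+\|w\|\le C\|\zeta\|$, its equations bound $\|x\|_{H^1}$, $\|p\|_{H^2}$, $\|w\|_{H^1}$ and $\|K_{1+}w\|_{H^2}$ in turn by $C\|\zeta\|$. This proves (2.12).

Now let $v_1=0$, and set $\delta=\|r_1\|_{H^2}+\epsilon\|u_2\|$. The constants below are independent of small $\epsilon$. By (2.9),
$$B_1^\top p=r_1-N_1K_{1+}w,\qquad \|w\|\le C\big(\|p\|+\|r_1\|+\epsilon\|u_2\|\big).$$
For small $\epsilon$ these give $\|p\|+\|w\|\le C\delta$. Differentiating the first relation gives $\|p\|_{H^1}+\|x\|\le C\delta$.

Write $\simeq$ for equality up to a term of $L^2$ norm at most $C\delta$. Differentiating once more, we find
$$\ddot p\simeq-QB_2u_2,\qquad \dot w\simeq-\theta k_2(T,T)^\top N_2u_2,\qquad (K_{1+}w)''\simeq k_1(T,T)\dot w .$$
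Hence $\ddot r_1\simeq-\Xi u_2$, and $\|u_2\|\le C\delta$. For small $\epsilon$ it follows that $\delta\le2\|r_1\|_{H^2}$. Finally $\|y\|\le\|x\|+C\|w\|\le C\delta$, which is (2.13).

Exchanging the players replaces $\Xi$ by $\Xi^\top$. $\Box$

Steps 1 and 2 of Section 2.1 did not use (S), and they apply to both players. By (2.13), $\operatorname{rank}(OZ_2)=\rho_2$ near $T$. Then (2.8) gives $\rho_1=\rho_2+n$, and by symmetry $\rho_2=\rho_1+n$. Both indices are infinite. Together with (2.5) and Lemma 2.1, this proves our main theorem.

**Theorem 2.2.** *Assume (C) and (A1), and let $\theta\in(0,\theta^*)\setminus\Theta$. The Stackelberg equilibrium is unique and affine. Both strategies have infinite memory at every $\tau\in(0,T)$, and neither has a finite-dimensional realization. The set $\Theta$ has no accumulation point in $[0,\theta^*)$, and it is empty if $n=1$ or $G\sigma_3=0$.*

For generic data, (A1) can be dropped. In particular, the three Brownian motions may be scalar, as they are in [13].

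**Theorem 2.3.** *Assume (C). Fix $T$, $d_3\ge0$ and $n,n_1,n_2,d_1,d_2\ge1$. Consider the data $(A,B_1,B_2,\sigma,Q,N_1,N_2,G,\theta)$ with positive definite weights and $0<\theta<\theta^*$. Outside a Lebesgue null set of such data, neither equilibrium strategy has a finite-dimensional realization.*

*Proof.* The function $\theta^*$ is positive and lower semicontinuous on the convex open set of the remaining data. So the set in the statement is open and connected.

Take $A=0$, $\sigma_3=0$, identity weights and a small $\theta$. Let each of $B_1,B_2,\sigma_1,\sigma_2$ have upper left entry 1 and all other entries 0. The kernel of the corresponding scalar game, padded with zeros, solves the kernel equations in (2.3). By Theorem 2.2, both memories are infinite at this point.

Fix $\tau$. For each $i$ and $m$, there are thus test functions such that $\det(\langle\varphi_a,K_i^\tau h_b\rangle)_{a,b\le m}$ is nonzero at this point. The determinant is analytic in the data, so its zero set is null. Take the union over $i$ and $m$, and apply Lemma 2.1. $\Box$

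## 3 A special solvable case: Nested information

We keep (C) and $\theta<\theta^*$, but do not assume (A1). We first derive an equation that holds for any $d_1,d_2,d_3$.

Fix $\tau$. Let $\Sigma_-$ be the compression of $\Sigma$ to the past, and give the past inputs the equivalent inner product $\langle\Sigma_-^{-1}\cdot,\cdot\rangle$. Let $\mathbb O_i$ be the past inputs supported on channels $i,3$, and let $\pi_i$ be the orthogonal projection onto $\Sigma_-\mathbb O_i$. The null space of $\pi_i$ consists of the inputs that player $i$ does not observe. Hence $K_i^\tau\pi_i=K_i^\tau$.

Let $\chi_\tau$ map a past input to $x(\tau)$, and let $Z_0$ map $x(\tau)$ to the uncontrolled future output. Applying the argument for (2.6) to $w=\Sigma h$ with $h\in\mathbb O_i$ gives
$$U_{i+}^*M_+\big(Z_0\chi_\tau+U_{1+}K_1^\tau+U_{2+}K_2^\tau\big)\pi_i=0,\qquad i=1,2.$$
These are the stationarity equations of a static Gaussian team [10]. Put
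$$\Gamma_{ij}=U_{i+}^*M_+U_{j+},\qquad \beta=\Gamma_{11}^{-1/2}\Gamma_{12}\Gamma_{22}^{-1/2},$$
$$V_i=\Gamma_{ii}^{1/2}K_i^\tau,\qquad g_i=-\Gamma_{ii}^{-1/2}U_{i+}^*M_+Z_0 .$$
The equations become
$$V_1+\beta V_2\pi_1=g_1\chi_\tau\pi_1,\qquad V_2+\beta^*V_1\pi_2=g_2\chi_\tau\pi_2.$$
Eliminating $V_2$, we obtain
$$V_1-\mathsf aV_1\mathsf b=V_0,\tag{3.1}$$
where
$$\mathsf a=\beta\beta^*,\qquad \mathsf b=\pi_1\pi_2\pi_1,\qquad V_0=g_1\chi_\tau\pi_1-\beta g_2\chi_\tau\pi_2\pi_1 .$$
Here $0\le\mathsf b\le I$ and $\operatorname{rank}V_0\le2n$. Since $(\Gamma_{ij})\ge\nu I$, we have $\|\mathsf a\|<1$. The operators $U_{1+}^*U_{2+}$ and $M_+-I$ are Hilbert–Schmidt, so $\mathsf a$ is trace class.

Now let the information be nested. Every product of $\pi_1$ and $\pi_2$ then equals one of them. So $V_1=\sum_{j\ge0}\mathsf a^jV_0\mathsf b^j$ factors through $(\chi_\tau\pi_1,\chi_\tau\pi_2)$, and so does $V_2$. Both memories are at most $2n$.

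To obtain a filter, choose $\eta>0$ so that $k_i$ is analytic on $[0,T]\times[0,\eta]$ and on $[T-\eta,T]\times[0,T]$. On the first rectangle, $k_i(t,s)=c_i(t)b_i(s)$, where $c_i$ has at most $2n$ linearly independent analytic columns. These columns remain independent on $[T-\eta,T]$.

On that interval, their span contains the columns of $k_i(\cdot,s)$ for $s\le\eta$, and hence for all $s\in[0,T]$ by analyticity. This extends $b_i$ analytically to $[0,T]$. The identity $k_i=c_ib_i$ then holds throughout $\triangle$, and $b_i$ vanishes on the unobserved channel. We have proved the following.

**Theorem 3.1.** *Assume (C), $0<\theta<\theta^*$ and $d_1d_2=0$. The equilibrium is generated by linear filters*
$$u_i^*=\bar u_i+c_i\xi_i,\qquad d\xi_i=b_i\,dW,\qquad \xi_i(0)=0,\qquad \dim\xi_i\le2n .$$

Equation (3.1) also explains the quadratic case. At $\theta=0$ we have $\Sigma=I$, so $\pi_1$ and $\pi_2$ commute even without nesting. The solution then factors through $\chi_\tau\pi_1$, $\chi_\tau\pi_2$ and $\chi_\tau\pi_1\pi_2$. These correspond to the three estimates in [13].

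## 4 Finite-dimensional approximation

Assume (C) and $\theta<\theta^*$. Let $\varepsilon(m)$ be the infimum of $J(u)-J(u^*)$ over the affine pairs in which each strategy has a realization of dimension at most $m$.

### 4.1 The upper bound

We use a standard interpolation device for equations of the form (3.1); see Beckermann and Townsend [3]. Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of $\mathsf a$, and set
$$\omega_m(a,b)=\frac1{1-ab}\Big(1-\prod_{j=1}^m\frac{b(a-\lambda_j)}{1-\lambda_jb}\Big).$$
The $j$th factor equals $1-(1-ab)/(1-\lambda_jb)$. Hence $\omega_m(a,b)=\sum_{j<m}a^je_j(b)$, with each $e_j$ continuous on $[0,1]$.

The operator $\sum_{j<m}\mathsf a^jV_0\,e_j(\mathsf b)$ has rank at most $2nm$. The product above vanishes at $a=\lambda_1,\dots,\lambda_m$. At every other point of the spectrum of $\mathsf a$ we have $|a-\lambda_j|\le\lambda_j$ for $j\le m$. The joint spectral theorem on the Hilbert–Schmidt space therefore gives
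$$a_{2nm}(K_1^\tau)\le\frac{C\lambda_1\cdots\lambda_m}{(1-\lambda_1)^{m+1}}\le\frac{C(\operatorname{tr}\mathsf a/m)^m}{(1-\lambda_1)^{m+1}} .$$
The same argument applies to player 2. Thus, for each $\tau$ and all large $m$,
$$a_m(K_i^\tau)\le\epsilon_m:=e^{-cm\log m}.\tag{4.1}$$

Partition $[0,T]$ into a fixed number of short intervals. Estimate (4.1) applies to every square below the diagonal. For a diagonal square $E\times E$, it applies to $E_+\times E_-$, where $E_-$ and $E_+$ are the two halves of $E$.

There is an absolute constant $C_0>1$ such that every polynomial $\phi$ of degree at most $q\ge1$ in each variable satisfies
$$\|\phi\|_{L^2(E\times E)}\le C_0^q\|\phi\|_{L^2(E_+\times E_-)} .$$
By Lemma 2.3, we can take the intervals so short that, on each diagonal square, $k_i$ is within $CC_0^{-2q}$ of its Taylor polynomial of degree $q$. Truncate the singular value decomposition of this polynomial on $E_+\times E_-$ to rank $m$. The result is again a polynomial of degree at most $q$ in each variable. Hence
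$$a_m(k_i|_{E\times E})\le C\big(C_0^q\epsilon_m+C_0^{-q}\big)\le C\epsilon_m^{1/2}$$
for a suitable $q$.

Piecing the squares together gives a kernel $c_i(t)b_i(s)$ of inner dimension at most $Cm$, within $C\epsilon_m^{1/2}$ of $k_i$ in $L^2(\triangle)$. The factors are bounded, because singular vectors of continuous kernels are continuous. They define a linear filter as in Theorem 3.1. Keep the equilibrium means. Since (2.2) is smooth near the optimum, we obtain $\varepsilon(m)\le e^{-cm\log m}$ for large $m$.

### 4.2 The lower bound

Assume (A1) and $\theta\notin\Theta$, and fix $\tau$ as in Lemma 2.4. The kernel of $Y_j$ is
$$y_j(t,s)=e^{A(t-s)}\sigma_j+\int_s^te^{A(t-r)}B_jk_{jj}(r,s)\,dr .$$
It is analytic on $[\tau,T]\times[0,\tau]$, and $y_j(\tau,\tau)=\sigma_j$. Let $\mathbb V=H^3(\tau,T)\otimes H^2(0,\tau)$, regarded as a Hilbert space of $n\times n$ kernels.

**Step 1. Recovering one kernel from the other.** On $H^2(0,\tau)$ put
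$$\mathcal D=-(\partial_s-A)Q^{-1}(\partial_s+A^\top),\qquad L'=-\theta^{-1}\Lambda F_2^{-1}\mathcal D\,(F_1^*)^{-1}.$$
Then $\mathcal D\mathcal N=I$ and $\mathcal D\mathcal X=0$. Since $K_{11}^*$ gains one derivative, $(F_1^*)^{-1}$ is bounded on $H^2$. So $L':H^2\to L^2$ is bounded.

The rows of $y_1(\tau,\cdot)$ belong to $F_1^*\mathcal X$, so $L'$ annihilates them. Applying $L'$ to (2.7) and taking adjoints gives
$$OZ_2=\widetilde O\,(L'Z_1^*)^*.\tag{4.2}$$

Let $\mathcal Ey$ be the output of the plan $(y,B_1^{-1}(\dot y-Ay),0)$, so that $Z_1=\mathcal EY_1$. By (2.12), the map $\widetilde O\mathcal E:H^3\to H^2$ is bounded. By (2.13), there is a bounded $L_0:H^2\to L^2$ with $L_0OZ_2=Y_2$. With $L=L_0\widetilde O\mathcal E$, identity (4.2) becomes
$$y_2=(L\otimes L')\,y_1 .$$
Here $L$ acts on columns and $L'$ on rows. The map $L\otimes L':\mathbb V\to L^2$ is bounded and does not increase rank.

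**Step 2. Removing $n$ dimensions.** For $\phi$ near $y_1$ in $\mathbb V$, define the Schur complement
$$\phi^\sharp(t,s)=\phi(t,s)-\phi(t,\tau)\phi(\tau,\tau)^{-1}\phi(\tau,s).$$
The traces are bounded and $\sigma_1$ is invertible, so this map is locally Lipschitz in $\mathbb V$. If $\phi=c(t)b(s)$ with inner dimension $m$, then
$$\phi^\sharp=c(t)\big[I-b(\tau)(c(\tau)b(\tau))^{-1}c(\tau)\big]b(s),$$
and the bracket is a projection of rank $m-n$. Since $L'$ annihilates the rows of $y_1(\tau,\cdot)$, we also have
$$y_2=(L\otimes L')\,y_1^\sharp.\tag{4.3}$$

**Step 3. Iteration.** Put $\epsilon=a_m(Y_1)$. It is positive because $\rho_1=\infty$, and it tends to zero as $m\to\infty$. Let $\phi$ be a best $L^2$ approximation of $y_1$ of rank $m$. Let $\Pi_q$ be the $L^2$ projection onto polynomials of degree at most $q$ in each variable. It does not increase rank.

By analyticity and Markov's inequality for derivatives of polynomials,
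$$\|y_1-\Pi_q\phi\|_{\mathbb V}\le\|y_1-\Pi_qy_1\|_{\mathbb V}+\|\Pi_q(y_1-\phi)\|_{\mathbb V}\le Ce^{-cq}+Cq^{10}\epsilon .$$
Take $q=\lceil c^{-1}\log(1/\epsilon)\rceil$. The kernel $(L\otimes L')(\Pi_q\phi)^\sharp$ has rank at most $m-n$. Comparing it with (4.3), we obtain for large $m$
$$a_{m-n}(Y_2)\le C\,a_m(Y_1)\log^{10}\big(1/a_m(Y_1)\big).$$
The same inequality holds with the players exchanged.

Let $\alpha_m=-\log\min_ja_m(Y_j)$. This sequence is nondecreasing, and for large $m$
$$\alpha_m\le\alpha_{m-n}+10\log\alpha_m+C .$$
Summing gives $\alpha_m\le Cm\log\alpha_m$, and hence $\alpha_m\le Cm\log m$. By (2.5), $a_m(K_i^\tau)\ge e^{-Cm\log m}$.

Finally, let $u'$ be an affine pair in which $u_i'$ has a realization of dimension $m$. By Lemma 2.1 and (2.4),
$$J(u')-J(u^*)\ge\tfrac\nu2\,a_m(K_i^\tau)^2 .$$

The two subsections give the following theorem.

**Theorem 4.1.** *Assume (C) and $0<\theta<\theta^*$. There is $c>0$ such that, for large $m$, linear filters of dimension $m$ achieve an excess cost at most $e^{-cm\log m}$. If also (A1) holds and $\theta\notin\Theta$, there is $C$ such that*
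$$e^{-Cm\log m}\le\varepsilon(m)\le e^{-cm\log m}$$
*for large $m$. In that case, as $\varepsilon\downarrow0$, the least dimension of an $\varepsilon$-optimal pair of linear filters lies between two positive constant multiples of*
$$\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

## 5 A continuous-time principal-agent problem

We return to Example 1.1. It has the form (C), with
$$n=1,\qquad A=r,\qquad B_1=B,\qquad B_2=-1,\qquad Q=N_1=N_2=G=1.$$
Assume $B\sigma_1\sigma_2\ne0$. Then (A1) holds and $\Theta$ is empty, whatever the values of $r$, $\sigma_3$ and $T$. Taking $K=0$ in the definition of $\theta^*$ gives
$$\theta^*\ge\|S_0\|_2^{-2}=\Big((\sigma_1^2+\sigma_2^2+\sigma_3^2)\int_0^T(1+T-t)e^{2rt}dt\Big)^{-1}.$$

If $\theta\ge\theta^*$, no pair of strategies has finite expected utility. For every $0<\theta<\theta^*$, there is a unique equilibrium. It is affine, and neither the agent's effort nor the principal's withdrawal has a finite-dimensional realization. The best linear filters of dimension $m$ raise the certainty equivalent of the total loss by an amount between $e^{-Cm\log m}$ and $e^{-cm\log m}$ for large $m$.

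If either party makes his private shock public, the information becomes nested. By Theorem 3.1, each party can then implement the new equilibrium exactly with at most two state variables.

## 6 Concluding remarks

The finite-dimensional state estimate feedback of the quadratic theory does not carry over to exponential preferences. In the nondegenerate games studied here, each player's best response needs $n$ more private coordinates than the other player's strategy, so the regress cannot close. In the common-criterion game, nested information restores finite dimension, and Theorem 4.1 measures the cost of truncating the regress when it does not close.

Several questions remain open. We have solved the leader's problem only for a common criterion. For conflicting criteria, our results cover the follower's response to affine strategies and affine Nash equilibria. We do not know whether the set $\Theta$ can be removed from Theorem 2.2, or whether $\log\varepsilon(m)/(m\log m)$ has a limit. The lower bound in Theorem 4.1 concerns affine strategies, and the best approximation rate for nonlinear filters is not determined here.
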